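# $L^k$-coverage without data splitting: how many observations must be left out?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $L^k$-coverage guarantee of Lee and Ren bounds the $k$-th moment of a function-weighted miscoverage rate that is conditional on all observed data. Their procedure withholds a whole calibration set from the model fit. We ask how many observations must be withheld from each fit when the learning algorithm is a black box.

For i.i.d. data and any symmetric algorithm, $k$ observations suffice. A leave-$k$-out procedure satisfies the guarantee at level $\alpha$ in finite samples, with Lee and Ren's data-driven normalization. For stable algorithms and weight functions of positive mean, it can be tuned to be asymptotically no larger than the oracle set of the full-data model at any level below $\alpha$.

For nonatomic features, real-valued outcomes, weight functions of positive mean and $\alpha<1/k$, we show that $k$ observations are also necessary. Every valid procedure that leaves out fewer is inefficient in the worst case, even over algorithms that ignore the data. In the same setting, we determine how many refits a leave-$k$-out procedure needs to match the oracle at a fixed fraction of the level $\alpha$. The number is of order $\alpha^{-k}$, and we find its sharp constant as $\alpha\to0$.

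## 1 Introduction

Suppose we observe i.i.d. pairs $Z_i=(X_i,Y_i)\in\mathcal X\times\mathcal Y$ for $i\le n$, and want a set $\widehat C(X_{n+1})$ that contains the next outcome. Conformal prediction (Vovk et al., 2005) bounds the mean of the conditional miscoverage rate. Lee and Ren (2025) strengthen this to a bound on an $L^k$-norm, taken over both a random weight function and the observed data. Their guarantee therefore protects against poorly covered regions of the feature space and against unlucky samples.

Their method fits the score on one part of the sample and calibrates it on the rest. For marginal coverage such a split is unnecessary, because full conformal prediction and the jackknife+ use fits that differ from the full-data fit by one observation. These two methods do not control higher moments: their training-conditional miscoverage can be close to one with probability about $\alpha$ (Bian and Barber, 2023).

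Could a better leave-one-out method achieve $L^2$-coverage without widening its sets? More generally, how many observations must be withheld to control the $k$-th moment? We show that, under the conditions below and for $\alpha<1/k$, the answer is exactly $k$.

### 1.1 Notations

Let $[n]=\{1,\dots,n\}$ and $x_+=\max(x,0)$. We use the conventions $0/0=0$ and $\min\emptyset=\infty$. The expectation $\mathbb E_f$ is over the random function $f$ alone. Given weights $(\pi_v)$, we write $\pi(A)$ for the total weight of $A$. All maps are assumed measurable.

### 1.2 Problem setup

Let $\mathcal D=(Z_1,\dots,Z_n)$ be drawn i.i.d. from $P=P_X\times P_{Y\mid X}$. An *algorithm* $\mathcal A$ maps a dataset to a score $s:\mathcal X\times\mathcal Y\to[0,\infty)$, such as $|y-\widehat\mu(x)|$. Throughout, algorithms are deterministic and symmetric in their input points. An algorithm is *constant* if it always returns the same score. We write $s_{\mathcal D}=\mathcal A(\mathcal D)$, and $s_{-I}$ for the fit with the observations in $I\subseteq[n]$ removed.

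A *leave-$m$-out procedure* sees $\mathcal D$ and $s_{\mathcal D}$. Its only further access to $\mathcal A$ is through *refits* $s_{-I}$ with $1\le|I|\le m$. It may randomize, choose the sets $I$ adaptively, and inspect each fitted function in full. Its output is an arbitrary band $x\mapsto\widehat C(x)$, which need not be a level set of any score.

### 1.3 Overview of results and contributions

**Leaving out $k$ observations suffices.** We construct a procedure with $\lfloor n/k\rfloor$ refits that has $L^k$-coverage for every distribution and every symmetric algorithm (Theorem 1). For stable algorithms, its asymptotic loss in level relative to the full-data oracle can be made arbitrarily small (Theorem 2).

**Leaving out fewer does not.** For nonatomic features and real-valued outcomes, we prove a lower bound for all leave-$m$-out procedures (Theorem 4). If $m<(1-\alpha)k$, a valid procedure can uniformly match the oracle only at levels bounded away from $\alpha$, and at most of order $\alpha^{k/m}$ (Corollary 1).

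**The number of refits.** In the same setting, a leave-$k$-out procedure that matches the oracle at level $a$ needs $(1+o(1))\,a^{-k}\log\frac1{1-(a/\alpha)^k}$ refits, and this many suffice (Theorem 5). Here $\alpha\to0$ with $k$ and $a/\alpha<1$ fixed.

All comparisons with the oracle assume that the weight functions have positive mean.

### 1.4 Related work

Lee, Barber and Willett (2023) introduced second-moment coverage for repeated measurements, by calibrating the minimum of two scores. They also extend the jackknife+ to leave out one group at a time; we recall a bound of $4\alpha^2$ for its second-moment version. Lee and Ren (2025) form artificial groups of size $k$ from i.i.d. data, a device that we borrow.

For unweighted coverage and $\epsilon=0$, our procedure is essentially the jackknife-minmax of Barber et al. (2021) applied to these groups; see also Duchi et al. (2024). We add function weights, and a vote that tolerates outlying refits without a constant-factor loss in the guarantee. The proof adapts the tournament argument of Barber et al. (2021).

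Training-conditional coverage holds for split conformal prediction (Vovk, 2012). For CV+ with $K$ folds of size $m$, Bian and Barber (2023) bound the miscoverage by $2\alpha+\sqrt{2\log(K/\delta)/m}$ with probability $1-\delta$. This becomes vacuous for folds of fixed size. Liang and Barber (2023) and Amann et al. (2023) obtain guarantees for leave-one-out methods by assuming stability. We use stability in a similar way, but only for efficiency.

The counterexamples of Bian and Barber concern two particular methods, whereas our lower bound covers every procedure with the stated access to the algorithm. Kim and Barber (2023) study the limits of black-box tests of stability, and Nachum et al. (2026) study those of cross-validated risk estimates. Our hard instance uses a race between exponential variables, a tool from consistent sampling and information theory (Moulton and Jiang, 2018; Li and Anantharam, 2021).

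## 2 Inferential target

### 2.1 Background: the $L^k$-coverage guarantee

Fix $\alpha\in(0,1)$, an integer $1\le k\le n$, and a known distribution $P_f$ over functions $f:\mathcal X\to[0,b]$, where $b>0$. Draw $f\sim P_f$ independently of everything else, and let $\mu_f=\mathbb E[f(X)\mid f]$.

Let $I_1,\dots,I_K\subseteq[n]$ be fixed disjoint folds of size $k$, where $K=\lfloor n/k\rfloor$. Define
$$F_l(f)=\prod_{i\in I_l}f(X_i),\qquad \gamma(f)^k=\frac{\sum_{l=1}^KF_l(f)+b^k}{K+1}.$$
Then $\gamma(f)$ is Lee and Ren's estimate of $\mu_f$, computed here from the whole sample. The target is
$$\|\tilde\alpha_{\mathcal D}(f)\|_k\le\alpha,\quad\text{where}\quad \tilde\alpha_{\mathcal D}(f)=\frac{\mathbb E\big[f(X_{n+1})\mathbf 1\{Y_{n+1}\notin\widehat C(X_{n+1})\}\mid f,\mathcal D,\widehat C\big]}{\gamma(f)}.\tag{1}$$
A procedure is *valid* if (1) holds for every $P$ and every $\mathcal A$.

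The *unweighted case* is $f\equiv b=1$. There $\gamma=1$, and $\tilde\alpha_{\mathcal D}(f)$ is the training-conditional miscoverage rate, which we denote by $\alpha_{\mathcal D}$.

### 2.2 Efficiency

The band $\widehat C\equiv\mathcal Y$ is valid, so we also need a notion of efficiency. Fix $P_X$ with $\mu_f>0$ almost surely. For a fixed score $s$ and a level $a\in(0,1)$, define
$$\Psi_s(t)=\mathbb E_f\left[\left(\frac{\mathbb E[f(X)\mathbf 1\{s(X,Y)>t\}\mid f]}{\mu_f}\right)^k\right],\qquad t_a(s)=\min\{t\ge0:\Psi_s(t)\le a^k\}.$$
An oracle who knew $P$ would use the threshold $t_a(s)$ to obtain $L^k$-coverage at level $a$.

Let $n\to\infty$, with $P_{Y\mid X}$ and $\mathcal A$ allowed to depend on $n$. We ask that
$$\mathbb P\Big\{\widehat C(X_{n+1})\subseteq\{y:s_{\mathcal D}(X_{n+1},y)\le t_a(s_{\mathcal D})+\rho\}\Big\}\to1\quad\text{for every }\rho>0.\tag{2}$$
A sequence of procedures is *$a$-efficient* if (2) holds for every sequence of conditional distributions and constant algorithms. Our lower bounds assume only this. Our main procedure satisfies (2) for all stable algorithms.

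## 3 Inference with leave-$k$-out fits

### 3.1 The procedure

The $k$-th moment of miscoverage is a weighted probability that $k$ new points are all missed. We therefore calibrate the smallest held-out score in each fold. We then exclude a candidate outcome only if nearly all refits exclude it.

> **Algorithm 1: Leave-$k$-out prediction with $L^k$-coverage**
>
> **Input:** Data $\mathcal D$, algorithm $\mathcal A$, distribution $P_f$ with bound $b$, level $\alpha$, tolerance $\epsilon\in[0,1)$.
>
> **Step 1:** For each $l\in[K]$, fit $s_{-l}=s_{-I_l}$ and set $R_l=\min_{i\in I_l}s_{-l}(Z_i)$.
>
> **Step 2:** Compute the weights $w_l=\mathbb E_f\big[F_l(f)\big/\big(\sum_{j=1}^KF_j(f)+b^k\big)\big]$.
>
> **Step 3:** Set $\tau=\epsilon^2\alpha^k/(2k)$ and
> $$\widehat t=\min\Big\{t\ge0:\sum_lw_l\mathbf 1\{R_l\le t\}\ge1-(1-\epsilon)\alpha^k\Big\}.$$
>
> **Output:**
> $$\widehat C(x)=\Big\{y:\ \min_ls_{-l}(x,y)\le\widehat t\ \text{ and }\ \sum_lw_l\mathbf 1\{s_{-l}(x,y)>\widehat t\}<1-\tau\Big\}.$$

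When $\epsilon=0$, the second condition in the output always holds. When $\epsilon>0$, it prevents a few outlying refits from enlarging the set.

### 3.2 Theoretical guarantees

**Theorem 1.** *For every $P$, every symmetric $\mathcal A$, every $n\ge k$ and every $\epsilon\in[0,1)$, Algorithm 1 satisfies $\|\tilde\alpha_{\mathcal D}(f)\|_k\le\alpha$.*

**Theorem 2.** *Fix $k$, $\alpha$, $P_f$, $P_X$ and $\epsilon\in(0,1)$, with $\mu_f>0$ almost surely. Suppose that*
$$\sup_y|s_{\mathcal D}(X_{n+1},y)-s_{-1}(X_{n+1},y)|\to0\quad\text{in probability}.\tag{3}$$
*Then Algorithm 1 satisfies (2) for every $a<(1-\epsilon)^{1/k}\alpha$.*

All proofs are in the appendix.

**Remark 1 (Stability).** For residual scores, (3) follows from the usual out-of-sample stability of $\widehat\mu(X_{n+1})$ under the removal of $k$ points. No rate is required. If (3) fails, the sets may be wider, but Theorem 1 still applies.

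**Remark 2 (Tails).** In the unweighted case, Markov's inequality gives $\mathbb P\{\alpha_{\mathcal D}\ge\beta\}\le(\alpha/\beta)^k$. This bound holds for folds of fixed size and needs no stability.

**Remark 3 (Normalization).** Let $\bar\alpha_{\mathcal D}(f)$ be defined as in (1), with $\mu_f$ in place of $\gamma(f)$. Since $\bar\alpha_{\mathcal D}(f)\le1$, Theorem 1 gives
$$\|\bar\alpha_{\mathcal D}(f)\|_k\le\alpha+\|(1-\mu_f/\gamma(f))_+\|_k.$$
The last term does not depend on $\mathcal A$ or $P_{Y\mid X}$, and it tends to zero if $\mu_f>0$ almost surely.

### 3.3 Extension

Algorithm 1 needs at least about $\alpha^{-k}$ folds for its threshold to be finite. In the unweighted case, extra refits can replace these extra observations. For every $I\subseteq[n]$ with $|I|\le k$, including $I=\emptyset$, let $R_I=\min_{i\in I}s_{-I}(Z_i)$. Define
$$\widehat t=\min\left\{t\ge0:\sum_{|I|\le k}\frac{\binom k{|I|}}{\binom{n+k}k}\mathbf 1\{R_I>t\}\le\alpha^k\right\},\qquad \widehat C(x)=\Big\{y:\min_{|I|\le k}s_{-I}(x,y)\le\widehat t\Big\}.\tag{4}$$

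**Theorem 3.** *For every $P$ and every symmetric $\mathcal A$, the band (4) satisfies $\|\alpha_{\mathcal D}\|_k\le\alpha$.*

For a constant algorithm with $j$ scores above $t$, Vandermonde's identity shows that the sum in (4) equals $\binom{j+k}k/\binom{n+k}k\le\big(\frac{j+k}{n+k}\big)^k$. Hence, once $n\ge k/\alpha$, the threshold is at most the $\lceil(1-\alpha)(n+k)\rceil$-th smallest score.

## 4 Limits of black-box procedures

This section uses the following assumption.

**Assumption 1.** $P_X$ is nonatomic, $[0,1)\subseteq\mathcal Y\subseteq\mathbb R$, and $\mu_f>0$ almost surely.

For $0<a<\beta<1$, define the odds ratio
$$r(a,\beta)=\frac{\beta(1-a)}{a(1-\beta)}.$$
For $B\in\{1,2,\dots,\infty\}$, let $N^*$ be the maximum of $B$ independent $\mathrm{Binomial}(m,a)$ variables, with $N^*=m$ when $B=\infty$. Put $\kappa=\mathbb E\big[r(a,\beta)^{N^*}\big]$.

**Theorem 4.** *Under Assumption 1, suppose that a sequence of valid leave-$m$-out procedures, each using at most $B$ refits, is $a$-efficient. Then $\beta^k\le\kappa\,\alpha^k$ for every $\beta\in(a,1)$.*

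The proof applies a penalized empirical risk minimizer to pure noise. With probability at least about $1/\kappa$, every requested refit returns the same score. On this event, the data look like a sample for which a certain level set misses a fraction $a$ of outcomes, although it really misses a fraction $\beta$.

**Remark 4 (Insertions).** The case $B=\infty$ also holds if the procedure may refit on any dataset obtained by at most $m$ deletions and insertions in total. With $m=1$, this includes methods based on full conformal prediction.

### 4.1 The number of observations left out

Let $a^*(m)$ be the supremum of the levels $a$ for which a valid, $a$-efficient sequence of leave-$m$-out procedures exists, with $\sup\emptyset=0$.

**Corollary 1.** *Under Assumption 1, the following hold.*

1. *If $m\ge k$, then $a^*(m)=\alpha$.*
2. *If $1\le m<(1-\alpha)k$, then $a^*(m)<\alpha$ and*
$$\frac{a^*(m)}{1-a^*(m)}\le\frac km\Big(\frac k{k-m}\Big)^{(k-m)/m}\alpha^{k/m}\le\frac{ek}m\,\alpha^{k/m}.$$
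3. *In the unweighted case, $a^*(m)\ge\alpha^{k/m}$ for $1\le m\le k$.*

*In particular, if $\alpha<1/k$, the smallest $m\ge1$ with $a^*(m)=\alpha$ is $m=k$.*

A simple way to obtain unweighted $L^2$-coverage is to require marginal miscoverage at most $\alpha^2$. For $\alpha<1/2$, the corollary gives $\alpha^2\le a^*(1)\le4\alpha^2$. Thus no leave-one-out procedure improves uniformly on this level by more than a factor of four, while leaving out two observations gives $a^*(2)=\alpha$.

The loss is present at every sample size.

**Proposition 1.** *Consider the unweighted case under Assumption 1. Fix $n$, a valid leave-$m$-out procedure, a rational $\beta\in(\alpha,1)$ and $\eta>0$. There are a distribution with marginal $P_X$ and a constant algorithm with score $s$ for which the following holds. At every $x$, the set $\{y:s(x,y)\le1-\beta\}$ has length $1-\beta$ and conditional miscoverage $\alpha$, but*
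$$\mathbb E\big[\mathrm{Leb}(\widehat C(X_{n+1}))\big]\ge1-\alpha\,r(\alpha,\beta)^{m/k}-\eta.$$

For example, take $k=2$, $m=1$, $\alpha=0.1$ and $\beta=0.8$, so that $r=36$. The oracle length is $0.2$, while the expected length of the procedure is at least $0.4-\eta$.

### 4.2 The number of refits

**Theorem 5.** *Under Assumption 1, fix $a\in(0,\alpha)$ and let $c=(a/\alpha)^k$. Let $B^*$ be the smallest $B\ge1$ for which there is a valid, $a$-efficient sequence of leave-$k$-out procedures using at most $B$ refits. Then*
$$B^*\le1+a^{-k}\log\frac1{1-c}\qquad\text{and}\qquad(1-a^k)^{B^*}\le1-c+(k+1)\sqrt a.$$
*Consequently, $a^kB^*\to\log\frac1{1-c}$ as $\alpha\to0$ with $k$ and $c$ fixed.*

The procedure behind the upper bound releases a set only if randomly chosen refits agree exactly, in the spirit of propose-test-release (Dwork and Lei, 2009). Its purpose is to show that the lower bound is sharp. Algorithm 1 is the appropriate method when refits agree only approximately.

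## 5 Discussion

Under Assumption 1 and for $\alpha<1/k$, the exponent in $L^k$-coverage is the number of observations that an efficient black-box procedure must leave out. At $\alpha=0.1$, this settles every $k\le9$. The lower bound is a worst-case statement, and its hard instances use irregular scores that depend on $n$.

For $\alpha\ge1/k$, we have shown only that the required number lies between $\lceil(1-\alpha)k\rceil$ and $k$. We leave open its exact value in that range, as well as the exact value of $a^*(m)$ for $m<k$.

## Appendix A: Supporting lemmas

### A.1 A weighted tournament bound

**Lemma 1.** *Let $V$ be a finite set with nonnegative weights $\pi$. Let $M:V^2\to[0,\infty]$, $\lambda>0$ and $\epsilon\in[0,1)$. Suppose that each $u$ in a set $W\subseteq V$ has a finite threshold $t_u$ with*
$$\pi\{v:M(v,u)>t_u\}\le(1-\epsilon)\lambda,\qquad\pi\{v:M(u,v)\le t_u\}\le\epsilon^2\lambda/2.$$
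*Then $\pi(W)\le\lambda$.*

*Proof.* Suppose that $p=\pi(W)>\lambda$. Write $\lambda'=(1-\epsilon)\lambda$, and for $u\in W$ let $h(u)=\pi\{v\in W:t_v\ge t_u\}$. Each $v$ counted in $h(u)$ satisfies either $M(v,u)>t_u$ or $M(v,u)\le t_v$. The first hypothesis therefore gives
$$(h(u)-\lambda')_+\le\pi\{v\in W:M(v,u)\le t_v\}.$$
Multiply by $\pi_u$, sum over $u\in W$, and apply the second hypothesis to each $v$. This yields
$$\sum_{u\in W}\pi_u(h(u)-\lambda')_+\le p\,\epsilon^2\lambda/2.$$

Now list $W$ in decreasing order of threshold. Then $h(u)$ is at least the cumulative weight up to and including $u$. So the left side is at least
$$\int_0^p(x-\lambda')_+\,dx=\frac{(p-\lambda')^2}2>\frac{\epsilon^2p^2}2\ge\frac{p\,\epsilon^2\lambda}2,$$
which is a contradiction. ∎

### A.2 An algorithm that imitates a constant one

Fix $0<a<\beta<1$ with $\beta$ rational. Let $P_0=P_X\times\mathrm{Unif}[0,1)$, and define
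$$g(t)=\frac{1-a}{1-\beta}\ \text{ for }t<1-\beta,\qquad g(t)=\frac a\beta\ \text{ for }t\ge1-\beta.$$
This is a probability density on $[0,1)$ with mass $a$ above $1-\beta$. The ratio of its larger value to its smaller value is $r=r(a,\beta)$.

We write $\mathbb E_{P,\mathcal A}$ for an expectation with data from $P$ and algorithm $\mathcal A$. We write $\mathbb E_{P,s}$ when the algorithm is constant with score $s$.

**Lemma 2.** *Under Assumption 1, fix $n$, $\eta>0$ and a leave-$m$-out procedure with at most $B$ refits. Let $H=H(\widehat C,\mathcal D)$ take values in $[0,1]$. There are a symmetric algorithm $\mathcal A$, a score $s$ and a distribution $P_1$ with marginal $P_X$ such that:*

*(a) for all $x$ and $t\in[0,1)$, the set $\{y:s(x,y)\le t\}$ lies in $[0,1)$ and has length $t$;*

*(b) under $P_1$, the conditional density of $s(X,Y)$ given $X=x$ is $g$ on $[0,1)$, for every $x$;*

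*(c) $\mathbb E_{P_1,s}[H]\le\kappa\,\mathbb E_{P_0,\mathcal A}[H]+\eta$.*

*Proof.* **Construction.** Choose an integer $Q\ge1$ with $\beta Q\in\mathbb Z$. Partition $\mathcal X$ into $T\ge n^2/\eta$ cells of equal probability, and let $j(x)$ be the cell of $x$. For $\sigma\in\Sigma=\{0,1/Q,\dots,(Q-1)/Q\}^T$, put
$$s_\sigma(x,y)=(y-\sigma_{j(x)})\bmod1\quad\text{for }y\in[0,1),$$
and $s_\sigma(x,y)=2$ otherwise. Let $P_\sigma$ have density $g\circ s_\sigma$ with respect to $P_0$. Each pair $(s_\sigma,P_\sigma)$ satisfies (a) and (b).

For a dataset $S$, let $L_\sigma(S)=\prod_{z\in S}g(s_\sigma(z))$. Draw independent standard exponential variables $(\xi_\sigma)_{\sigma\in\Sigma}$, and define
$$\widehat\sigma(S)=\arg\min_\sigma\ \xi_\sigma/L_\sigma(S),\qquad\mathcal A_\xi(S)=s_{\widehat\sigma(S)},$$
with ties broken in a fixed order. For each value of $\xi$, this algorithm is deterministic and symmetric.

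**The likelihoods.** Let $\Omega$ be the event that $X_1,\dots,X_n$ lie in distinct cells, so that $\mathbb P(\Omega^c)\le\eta$. Fix data in $\Omega$ with outcomes in $[0,1)$.

The factors of $L_\sigma(\mathcal D)$ depend on distinct coordinates of $\sigma$. For each $i$, exactly a fraction $\beta$ of the values of the relevant coordinate give $s_\sigma(Z_i)\ge1-\beta$. Hence $p(\sigma)=L_\sigma(\mathcal D)/|\Sigma|$ is a probability distribution on $\Sigma$. Under $\sigma\sim p$, the indicators $e_i(\sigma)=\mathbf 1\{s_\sigma(Z_i)\ge1-\beta\}$ are independent $\mathrm{Bernoulli}(a)$ variables.

**The race.** Fix also the random seed of the procedure. Let $C_\sigma$ be its output when every request is answered by $s_\sigma$. Let $\mathcal Q_\sigma$ consist of $\emptyset$ and the sets $I$ requested in that run. Neither $C_\sigma$ nor $\mathcal Q_\sigma$ depends on $\xi$. Define
$$\mathcal E_\sigma=\{\xi:\widehat\sigma(\mathcal D_{-I})=\sigma\text{ for all }I\in\mathcal Q_\sigma\}.$$
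These events are disjoint, because $\emptyset\in\mathcal Q_\sigma$. On $\mathcal E_\sigma$, induction over the requests shows that the run with $\mathcal A_\xi$ outputs $C_\sigma$.

Let $h_{\sigma'}=\max_{I\in\mathcal Q_\sigma}L_{\sigma'}(\mathcal D_{-I})/L_\sigma(\mathcal D_{-I})$, so that $h_\sigma=1$. Conditioning on $\xi_\sigma$ gives
$$\mathbb P_\xi(\mathcal E_\sigma)=\mathbb P\{\xi_{\sigma'}>h_{\sigma'}\xi_\sigma\text{ for all }\sigma'\ne\sigma\}=\frac1{\sum_{\sigma'}h_{\sigma'}}.$$
Write $N_I(\sigma')=\sum_{i\in I}e_i(\sigma')$. Then
$$\frac{L_{\sigma'}(\mathcal D_{-I})}{L_\sigma(\mathcal D_{-I})}=\frac{p(\sigma')}{p(\sigma)}\prod_{i\in I}\frac{g(s_\sigma(Z_i))}{g(s_{\sigma'}(Z_i))}\le\frac{p(\sigma')}{p(\sigma)}\,r^{N_I(\sigma')}.$$

The inequality of Harris (1960) states that decreasing events of independent Bernoulli variables are positively correlated. Under $\sigma'\sim p$, it gives
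$$\mathbb P\Big\{\max_{I\in\mathcal Q_\sigma}N_I\le j\Big\}\ge\prod_{I\in\mathcal Q_\sigma}\mathbb P\{N_I\le j\}\ge\mathbb P\{N^*\le j\}\quad\text{for every }j\ge0.$$
Since $r>1$, it follows that $\sum_{\sigma'}h_{\sigma'}\le\kappa/p(\sigma)$. Therefore $\mathbb P_\xi(\mathcal E_\sigma)\ge p(\sigma)/\kappa$.

**Change of measure.** Averaging over the data and the seed, we obtain
$$\mathbb E_\xi\,\mathbb E_{P_0,\mathcal A_\xi}[H]\ge\frac1{\kappa|\Sigma|}\sum_\sigma\mathbb E_{P_0}\big[\mathbf 1_\Omega\,L_\sigma(\mathcal D)\,H(C_\sigma,\mathcal D)\big]\ge\frac1\kappa\Big(\min_\sigma\mathbb E_{P_\sigma,s_\sigma}[H]-\eta\Big).$$
Choose a minimizing $\sigma$, and a value of $\xi$ at which the inner expectation on the left is at least its mean. This proves (c). ∎

For Remark 4, note that each insertion or deletion multiplies $L_{\sigma'}/L_\sigma$ by at most $r$. Let $\mathcal Q_\sigma$ range over all datasets within $m$ such changes of $\mathcal D$. Then $h_{\sigma'}\le r^mp(\sigma')/p(\sigma)$, and the same proof applies with $\kappa=r^m$.

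## Appendix B: Proof of Theorems

### B.1 Proof of Theorem 1

Add a fold $I_{K+1}=\{n+1,\dots,n+k\}$ of independent observations from $P$. For $u\in[K+1]$, let *run $u$* be the procedure applied to the enlarged sample without fold $u$. Denote its threshold by $t_u$ and its weights by $w^u_v$, for $v\ne u$. Let $W$ be the set of $u$ such that run $u$ misses all $k$ observations in fold $u$.

Define
$$\pi_u=\mathbb E_f\left[\frac{F_u(f)}{\sum_{v=1}^{K+1}F_v(f)}\right].$$
These weights sum to at most one. Since $F_u\le b^k$, we also have $w_v^u\le\pi_v$.

The new observations are i.i.d. and independent of $(f,\mathcal D)$. Hence
$$\mathbb E[\tilde\alpha_{\mathcal D}(f)^k]=\mathbb E\left[\frac{F_{K+1}(f)}{\gamma(f)^k}\mathbf 1\{K+1\in W\}\right]\le(K+1)\,\mathbb E\big[\pi_{K+1}\mathbf 1\{K+1\in W\}\big]=\mathbb E[\pi(W)].\tag{5}$$
The last step uses the exchangeability of the folds and the symmetry of $\mathcal A$.

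For $u\ne v$, let $s_{uv}$ be the fit without folds $u$ and $v$. Set $M(u,v)=\min_{i\in I_u}s_{uv}(Z_i)$ and $M(u,u)=\infty$.

Fix $u\in W$. Then $t_u<\infty$, since otherwise run $u$ would output $\mathcal Y$. By Step 3,
$$\pi\{v:M(v,u)>t_u\}\le1-\sum_{v\ne u}w^u_v\mathbf 1\{M(v,u)\le t_u\}\le(1-\epsilon)\alpha^k.$$

Each $i\in I_u$ is missed by run $u$. So either no $v\ne u$ has $s_{uv}(Z_i)\le t_u$, or the folds $v\ne u$ with $s_{uv}(Z_i)>t_u$ have $\pi$-weight at least $1-\tau$. In both cases, $\pi\{v\ne u:s_{uv}(Z_i)\le t_u\}\le\tau$. A union bound over $i\in I_u$ gives
$$\pi\{v:M(u,v)\le t_u\}\le k\tau=\epsilon^2\alpha^k/2.$$
Lemma 1 yields $\pi(W)\le\alpha^k$, and (5) completes the proof. ∎

### B.2 Proof of Theorem 2

Fix $\rho>0$, and choose $a'$ with $a^k<a'^k<(1-\epsilon)\alpha^k$. Write $t^*=t_a(s_{\mathcal D})$.

**The weights.** Let $\omega_l=\mathbb E_f[F_l(f)/\mu_f^k]$. These variables are i.i.d. with mean one, and their law does not depend on $n$. In particular,
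$$\mathbb E[\omega_l\mathbf 1_{G_n}]\to0\quad\text{whenever }\mathbb P(G_n)\to0.\tag{6}$$
With $S=\sum_{l\le K}F_l(f)$, we have
$$\sum_l\Big|w_l-\frac{\omega_l}K\Big|\le\mathbb E_f\left|\frac S{S+b^k}-\frac S{K\mu_f^k}\right|.$$
For almost every $f$, both fractions tend to one in $L^1$ by the law of large numbers, and the expected absolute difference is at most two. Dominated convergence gives
$$\sum_l|w_l-\omega_l/K|=o_P(1),\qquad\sum_lw_l=1-o_P(1).\tag{7}$$

**The threshold.** Let $\zeta_l=\omega_l\mathbf 1\{R_l>t^*+\rho/2\}$, and let $\bar\zeta$ be their average. The $\zeta_l$ are exchangeable. For a fixed $J\le K$, Jensen's inequality therefore gives
$$\mathbb E(\bar\zeta-a'^k)_+\le\mathbb E\Big(\frac1J\sum_{l\le J}\zeta_l-a'^k\Big)_+.\tag{8}$$

Let $s'$ be the fit obtained by replacing the first $J$ folds with independent copies. Replacing them one at a time and applying (3) at most $2J$ times shows that $s'-s_{\mathcal D}=o_P(1)$ at a fresh observation.

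Likewise, $s'(Z_i)-s_{-l}(Z_i)=o_P(1)$ for $l\le J$ and $i\in I_l$. To see this, start from the sample without fold $l$, insert the copy of that fold, and then replace the other folds. The point $Z_i$ is independent of every sample in this chain.

For a fixed score $s$, we have $\Psi_s(t)=\mathbb E[\omega_{K+1}\mathbf 1\{\min_{i\in I_{K+1}}s(Z_i)>t\}]$, where $I_{K+1}$ is a fresh fold. So (6) implies
$$\Psi_{s'}(t^*+\rho/4)\le\Psi_{s_{\mathcal D}}(t^*)+o_P(1)\le a^k+o_P(1).$$
With probability tending to one, we thus have $t':=t_{a'}(s')\le t^*+\rho/4$, and
$$\zeta_l\le\zeta_l':=\omega_l\mathbf 1\Big\{\min_{i\in I_l}s'(Z_i)>t'\Big\}\quad\text{for all }l\le J.$$

Given $s'$, the variables $\zeta'_1,\dots,\zeta'_J$ are i.i.d. with mean $\Psi_{s'}(t')\le a'^k$. Truncate them at a constant $L$ and bound the variance of their average. Together with (6) and (8), this gives
$$\limsup_n\mathbb E(\bar\zeta-a'^k)_+\le L/\sqrt J+\mathbb E[\omega_1\mathbf 1\{\omega_1>L\}].$$
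Letting $J\to\infty$ and then $L\to\infty$ shows that $\bar\zeta\le a'^k+o_P(1)$. By (7),
$$\sum_lw_l\mathbf 1\{R_l\le t^*+\rho/2\}\ge1-a'^k-o_P(1).$$
Hence $\widehat t\le t^*+\rho/2$ with probability tending to one.

**The vote.** Call fold $l$ *close* if $\sup_y|s_{-l}(X_{n+1},y)-s_{\mathcal D}(X_{n+1},y)|\le\rho/2$. By (3), (6) and (7), the close folds have total weight $1-o_P(1)$. Since $\tau>0$, this weight is at least $1-\tau$ with probability tending to one. On that event, every $y$ with $s_{\mathcal D}(X_{n+1},y)>\widehat t+\rho/2$ is excluded. Combining this with the bound on $\widehat t$ proves (2). ∎

### B.3 Proof of Theorem 3

Add $k$ independent observations. Let $V$ be the collection of $k$-subsets of $[n+k]$, with uniform weights $\pi$. Define run $u$, its threshold $t_u$ and the set $W$ as in B.1. Exchangeability gives $\mathbb E[\alpha_{\mathcal D}^k]=\mathbb E[\pi(W)]$.

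Let $s_{uv}$ be the fit without $u\cup v$, and set $M(u,v)=\min_{i\in u\setminus v}s_{uv}(Z_i)$. In run $u$, we have $R_{v\setminus u}=M(v,u)$. Each set $I$ in that run equals $v\setminus u$ for exactly $\binom k{|I|}$ choices of $v$.

For $u\in W$, the definition of the threshold therefore gives $\pi\{v:M(v,u)>t_u\}\le\alpha^k$. The definition of the band gives $M(u,v)>t_u$ for every $v$. Lemma 1 with $\epsilon=0$ yields $\pi(W)\le\alpha^k$. ∎

### B.4 Proofs of Theorem 4, Corollary 1 and Proposition 1

*Proof of Theorem 4.* By continuity, we may take $\beta$ rational. Apply Lemma 2 with $\eta=1/n$ and
$$H(C,\mathcal D)=\mathbb E_f\left[\min\left\{1,\frac{\int f(x)\mathbf 1\{y\notin C(x)\}\,dP_0(x,y)}{\gamma(f)}\right\}^k\right].$$
Validity gives $\mathbb E_{P_0,\mathcal A}[H]\le\alpha^k$. We obtain pairs $(P^{(n)},s_n)$ with $\mathbb E_{P^{(n)},s_n}[H]\le\kappa\alpha^k+1/n$.

By (b), $t_a(s_n)=1-\beta$ under $P^{(n)}$. Fix $\rho\in(0,\beta)$, and let
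$$\delta_n=P_X\big\{x:\widehat C(x)\not\subseteq\{y:s_n(x,y)\le1-\beta+\rho\}\big\}.$$
Efficiency gives $\mathbb E_{P^{(n)},s_n}[\delta_n]\to0$. By (a), the integral in $H$ is at least $(\beta-\rho)(\mu_f-b\delta_n)$. Moreover, $\gamma(f)\to\mu_f>0$ in probability, because $P_X$ is fixed. Thus
$$\liminf_n\mathbb E_{P^{(n)},s_n}[H]\ge(\beta-\rho)^k.$$
Letting $\rho\downarrow0$ completes the proof. ∎

*Proof of Corollary 1.* Letting $\beta\downarrow a$ in Theorem 4 shows that $a^*(m)\le\alpha$ for every $m$. Theorems 1 and 2, with $\epsilon$ arbitrarily small, then give part 1.

With $B=\infty$, Theorem 4 reads
$$\Big(\frac a{1-a}\Big)^m\le\frac{\alpha^k}{\beta^{k-m}(1-\beta)^m}.$$
Under the hypothesis of part 2, we may take $\beta=1-m/k>\alpha\ge a$, which gives the displayed bound. This $\beta$ uniquely minimizes the right side, whose value at $\beta=\alpha$ is $(\alpha/(1-\alpha))^m$. Hence $a^*(m)<\alpha$.

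For part 3, run Algorithm 1 with exponent $m$ and level $\alpha^{k/m}$. Then $\mathbb E[\alpha_{\mathcal D}^k]\le\mathbb E[\alpha_{\mathcal D}^m]\le\alpha^k$. In the unweighted case $t_a(s)$ does not depend on the exponent, so Theorem 2 applies.

The final assertion follows because $\alpha<1/k$ implies $k-1<(1-\alpha)k$. ∎

*Proof of Proposition 1.* Let $q(C)=P_0\{Y\notin C(X)\}$. Apply Lemma 2 with $a=\alpha$, $B=\infty$, $H=q(\widehat C)^k$ and tolerance $\eta'$. Validity and Jensen's inequality give
$$\mathbb E_{P_1,s}[q(\widehat C)]\le(r^m\alpha^k+\eta')^{1/k}.$$
The $P_X$-average length of $\widehat C$ is at least $1-q(\widehat C)$. Taking $\eta'$ small enough proves the bound. The claims about $s$ follow from (a) and (b). ∎

### B.5 Proof of Theorem 5

**Lower bound.** For $m=k$, we have $\kappa\le r^{k-1}+r^k\{1-(1-a^k)^B\}$. Take $\beta=\sqrt a$, so that $r=(1+\sqrt a)/\sqrt a$. Dividing the conclusion of Theorem 4 by $r^k\alpha^k$ gives
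$$c\,(1+\sqrt a)^{-k}\le\sqrt a+1-(1-a^k)^B.$$
The left side is at least $c-k\sqrt a$, which proves the second inequality of the theorem.

**A matching procedure.** Let $B$ be an integer greater than $a^{-k}\log\frac1{1-c}$. By continuity, there is $\lambda\in(a^k,\alpha^k)$ with
$$\frac\lambda{1-e^{-B\lambda}}\le\alpha^k.$$
Using the weights of Algorithm 1, set
$$\widehat t=\min\Big\{t\ge0:\sum_lw_l\mathbf 1\big\{\min_{i\in I_l}s_{\mathcal D}(Z_i)\le t\big\}\ge1-\lambda\Big\}.$$
Draw $B$ independent indices from $\{0,1,\dots,K\}$ with probabilities $w_0=1-\sum_{l\ge1}w_l$ and $w_1,\dots,w_K$. If every drawn index $l$ satisfies $l\ne0$ and $s_{-l}=s_{\mathcal D}$, output $\{y:s_{\mathcal D}(x,y)\le\widehat t\}$. Otherwise output $\mathcal Y$.

For constant algorithms, the check succeeds with probability tending to one, by (7). The threshold is then that of Algorithm 1 with $(1-\epsilon)\alpha^k=\lambda$. The threshold bound in B.2 shows that the procedure is $a$-efficient.

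**Validity.** Use the enlarged sample and the notation of B.1, and let $s_u$ be the fit without fold $u$. Define
$$W=\Big\{u:\min_{i\in I_u}s_u(Z_i)>t_u\Big\},\qquad d(u)=\pi\{v\ne u:s_{uv}\ne s_u\}.$$
Since $w_v^u\le\pi_v$, run $u$ passes its check with probability at most $(1-d(u))^B$. The argument for (5) gives
$$\mathbb E[\tilde\alpha_{\mathcal D}(f)^k]\le\mathbb E\sum_{u\in W}\pi_ue^{-Bd(u)}.\tag{9}$$

Partition $W$ into classes according to the function $s_u$. Each class has weight at most $\lambda$. Indeed, in a class with common score $s$, choose $u$ to minimize $\min_{i\in I_u}s(Z_i)$. Every fold in the class has minimum score above $t_u$, while the folds with minimum score at most $t_u$ have weight at least $1-\lambda$.

If $u$ and $v$ lie in different classes, then $s_{uv}$ differs from at least one of $s_u$ and $s_v$. Let $A\subseteq W$ have weight $x=j\lambda+x_0$, where $j$ is an integer and $0\le x_0<\lambda$. Its intersections with the classes have weights $x_C\le\lambda$, so $\sum_Cx_C^2\le j\lambda^2+x_0^2$. With $\phi(y)=\lambda\lfloor y/\lambda\rfloor$, it follows that
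$$\sum_{u\in A}\pi_ud(u)\ge\frac{x^2-\sum_Cx_C^2}2\ge\frac{j(j-1)}2\lambda^2+j\lambda x_0=\int_0^x\phi(y)\,dy.$$

For $z>0$, take $A=\{u\in W:d(u)<z\}$. This gives
$$\sum_{u\in W}\pi_u(z-d(u))_+\le\int_0^\infty(z-\phi(y))_+\,dy.$$
Integrate both sides against $B^2e^{-Bz}\,dz$, using the identity $\int_0^\infty(z-d)_+B^2e^{-Bz}\,dz=e^{-Bd}$. We obtain
$$\sum_{u\in W}\pi_ue^{-Bd(u)}\le\int_0^\infty e^{-B\phi(y)}\,dy=\frac\lambda{1-e^{-B\lambda}}\le\alpha^k.$$
By (9), the procedure is valid, which proves the upper bound on $B^*$. The stated limit follows from the two bounds, since $-\log(1-a^k)\sim a^k$ as $a\to0$. ∎
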